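# Beyond Location and Scale: Which Multivariate Conformal Predictive Distributions Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal predictive distribution must be exactly calibrated and monotone in the outcome. On the line, any increasing score produces one, so the predicted shape can change freely with the input. For vector outcomes, Ndiaye (2025) obtained both properties through candidate-augmented optimal transport, for scores that translate and rescale the outcome. We determine what else is possible. Consider any symmetric deterministic transform that is calibrated, monotone, continuous in the calibration outcomes, and not refitted on the test pair. Suppose that it attains every rank at one input at least. We assume no score, cost or reference grid. Unless its ranks lie on a line, we prove that the transform is an optimal assignment for a cost $\psi_x(u)-\lambda_x\langle y,u\rangle$, and we identify exactly which $\lambda$ and $\psi$ occur. For center-outward references, this gives a dichotomy with no univariate counterpart. If no cell may be empty, as the Dempster–Hill completion requires, only location and scale can depend on the input. The rank error on a simple heteroscedastic model then stays bounded away from zero at every sample size. If cells may be empty, any conditional vector quantile model can be conformalized without losing monotonicity, and the same error tends to zero.

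## 1 Introduction

Can a calibrated forecast of a vector change its shape with the input? The error in the predicted position of a storm may stretch north–south on one day and east–west on the next. A useful predictive distribution should report this difference.

We observe a calibration set $D=((X_1,Y_1),\ldots,(X_n,Y_n))$ with outcomes in $\mathbb R^d$. At a new input $x$, a predictive transform gives each candidate outcome $y$ a rank $G(x,y;D)\in\mathbb R^d$. Following Vovk et al. (2017), Ndiaye (2025) asks that the rank of the true outcome have a known law and that $y\mapsto G(x,y;D)$ be monotone. The first requirement gives coverage. The second makes $G$ a distribution function.

**The Challenge of Changing Shapes.** Ndiaye's construction matches the $n$ calibration scores and the candidate's score to $n+1$ reference points. Calibration does not depend on the form of the score. Monotonicity is proved for $S_x(y)=\lambda y+b_x$, and is shown to fail for some affine scores. The scores known to work therefore give regions of the same shape at every input. Another score, another cost, or a ranking unrelated to transport might do better.

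> *Which transforms are both exactly calibrated and monotone, and how can they depend on the input?*

### 1.1 Where the Second Dimension Enters

On the line, the boundaries between consecutive ranks can be moved separately. In the plane, cells meet three at a time, and the positions of two boundaries determine the third. Any dependence on the input must respect these relations for every calibration set. This leads to Cauchy's functional equation, and hence to linearity. Most of our work goes into reaching that equation, since we begin without a cost function in which to write it.

### 1.2 Contributions Overview

- *A Classification.* Theorem 5 describes all continuous, calibrated, monotone transforms that are not refitted, have non-collinear ranks, and attain every rank at some input. Optimal transport is part of the conclusion.
- *A Limit on Adaptivity.* If every cell is nonempty and the reference has an interior point, the transform is Ndiaye's with a score $\lambda_xy+b_x$ (Corollary 13). Such transforms cannot consistently estimate conditional ranks (Theorem 15).
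- *The Way Around It.* The remaining transforms use a model through a potential on the reference space. They are exactly calibrated and cyclically monotone, and they stay close to the model when it is accurate (Proposition 14).

### 1.3 Related Work

**Transport ranks and conformal prediction.** Chernozhukov et al. (2017) and Hallin et al. (2021) introduced transport ranks, and Carlier et al. (2016) their conditional version. Thurin et al. (2025), Klein et al. (2025) and Kondratyev et al. (2026) conformalize the norm of a fitted rank. Zhang et al. (2026) learn a Mahalanobis cost to reduce the volume of the regions. These papers construct procedures, whereas we prove a converse. A scalar ancestor without inputs is the characterization of distribution-free tolerance limits by Robbins (1944).

**Mechanism design.** A monotone transform can be read as a truthful allocation of ranks to observations. Hartline et al. (2011) use an augmented matching in this way. Our property (A3) is the non-bossiness of Satterthwaite and Sonnenschein (1981), and our conclusion resembles the affine maximizer theorem of Roberts (1979). That theorem and its extensions (Lavi et al., 2003; Nath and Sen, 2015) use rich domains of valuations. Here an outcome has only $d$ coordinates for up to $n+1$ ranks, and no displacement favors an interior rank over all the others. Ashlagi and Serizawa (2012) derive efficiency from anonymity for identical objects. Proposition 9 borrows their device of copying observations.

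**Trees of assignments.** The tree structure in Lemma 7 is familiar from matching fields (Sturmfels and Zelevinsky, 1993; Loho and Smith, 2020) and from Ndiaye's shortest-path algorithm. The induction over spanning trees in Lemma 10 follows Lovász (1977).

## 2 From Scores to Axioms

### 2.1 The Univariate Case

Let each $S_x$ be an increasing diffeomorphism of $\mathbb R$, fitted on separate data. The split conformal transform is
$$G(x,y;D)=\frac{1+\#\{i:S_{X_i}(Y_i)<S_x(y)\}}{n+1}.$$
Its law at the true outcome is known, and it increases with $y$. Its jumps move continuously with the calibration outcomes. Once the candidate's rank is known, so are the ranks of the calibration pairs. Finally, every rank is attained at every input. None of this restricts how $S_x$ depends on $x$.

### 2.2 The Same Properties for Vectors

Put $N=n+1$ and let $\mathcal X$ be any set. A *transform* is a map $G(x,y;D)\in\mathbb R^d$, with $y\in\mathbb R^d$, that is symmetric in the $n$ pairs of $D$ and Borel in the outcomes. In an augmented sample $B=(t_1,\ldots,t_N)$, the *rank* of the pair $t_i$ is $R_i(B)=G(t_i;B_{-i})$. Throughout, "almost every" (a.e.) refers to Lebesgue measure on the outcomes, for each fixed choice of inputs.

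**Definition 1 (Four properties).**

- **(A1) Calibration.** There is a law $\nu$ such that $G(X_N,Y_N;D)\sim\nu$ whenever the $N$ pairs are i.i.d., with finitely supported inputs and with conditional densities for the outcomes.
- **(A2) Monotonicity.** $\langle G(x,y;D)-G(x,y';D),y-y'\rangle\ge0$ for all $x,y,y',D$.
- **(A3) No refitting.** For a.e. $(D,y,y')$, if $G(x,y;D)=G(x',y';D)$, then the calibration pairs have the same ranks in $(D,(x,y))$ and in $(D,(x',y'))$.
- **(A4) Continuity.** For fixed inputs, $G(x,\cdot\,;D)\in L^1_{\rm loc}$ depends continuously on the outcomes of $D$.

Property (A3) says that the test pair affects the other ranks only through the rank it occupies. It holds for every fixed score and every fixed assignment cost with an a.e. unique optimum.

**Lemma 2 (Labels and cells).** *Under (A1), (A2) and (A4), there are distinct points $u_1,\ldots,u_K$ and positive integers $\kappa_j$ such that*
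$$\nu=\frac1N\sum_{j=1}^K\kappa_j\delta_{u_j}.\tag{1}$$
*In a.e. augmented sample, exactly $\kappa_j$ ranks equal $u_j$. For every $(x,D)$, there is $q\in(-\infty,\infty]^K$ such that $G(x,y;D)\in\partial\Phi(y)$ for all $y$, where $\Phi(y)=\max_j\{\langle y,u_j\rangle-q_j\}$.*

We call $j\in[K]$ a *label*, and the set of candidates with rank $u_j$ its *cell*.

**Definition 3 (Full input).** An input $x$ is *full* if, for a.e. $D$, every cell of $G(x,\cdot\,;D)$ has positive measure.

## 3 Classification of Multivariate Conformal Predictive Distributions

**Definition 4 (Augmented transport with potentials).** Fix a law (1). For each input, choose $\lambda_x>0$ and a real function $\psi_x$ on $\{u_1,\ldots,u_K\}$. The *value* of label $j$ for the pair $(x,y)$ is
$$v_j(x,y)=\lambda_x\langle y,u_j\rangle-\psi_x(u_j).\tag{2}$$
An assignment of an augmented sample is *optimal* if it uses each label $j$ exactly $\kappa_j$ times and maximizes the total value. Let $\ell_j(D)$ be the largest total value of $D$ when one copy of label $j$ is left free. Define
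$$G_{\lambda,\psi}(x,y;D)=u_k,\qquad k=\min\operatorname*{argmax}_j\{v_j(x,y)+\ell_j(D)\}.$$

Thus $G_{\lambda,\psi}$ returns the candidate's target in an optimal assignment. We call a function on the reference points *convex* if it extends to a finite convex function on $\mathbb R^d$.

**Theorem 5 (Classification).** *Suppose that $\nu$ is not supported on a line.*

*(a) If $G$ satisfies (A1)–(A4) and has a full input, then there are $\lambda$ and $\psi$ such that, for every $x$ and $D$,*
$$G(x,\cdot\,;D)=G_{\lambda,\psi}(x,\cdot\,;D)\quad\text{a.e.}$$

*(b) Every $G_{\lambda,\psi}$ satisfies (A1)–(A4) and is cyclically monotone in $y$. An input $x_0$ is full for it if and only if $\psi_{x_0}-\psi_x$ is convex for every $x$.*

Part (b) shows that one full input is a mild requirement. Any bounded family $(\psi_x)$ acquires one if we adjoin an input with $\psi_{x_0}(u)=C\|u\|^2$ for large $C$.

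**Remark 6 (Scope).** Section 2.1 shows that the theorem fails on a line. The full input cannot simply be dropped either. Giving one input absolute priority for $u_1$ preserves (A1)–(A4) but makes the transform constant for some $(x,D)$, which $G_{\lambda,\psi}$ never is. We do not classify refitted, randomized or approximately calibrated transforms. Ndiaye's randomization inside the reference cells can still be applied after $G_{\lambda,\psi}$, since it uses only the label.

## 4 Geometry and Rigidity

This section states the steps that lead to Theorem 5(a). We assume that the $u_j$ are not collinear. All proofs are in Appendix A.

### 4.1 Prices and Trees

Given values (2) and a *price* $p\in\mathbb R^K$, the *best labels* of a pair are the maximizers of $v_j-p_j$. Prices matter only up to an additive constant. A calibration sample is *regular with price $p$* if it consists of

- $K-1$ *edge points*, each with exactly two best labels, these pairs of labels forming a spanning tree $\mathcal T$ of $[K]$;
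- for each $j$, exactly $\kappa_j-1$ *inner points* whose only best label is $j$.

The *pattern* of the sample lists the best labels of each point. The samples with a given pattern form an open set. On this set $p$ is an affine function of the outcomes, determined by the $K-1$ ties. Removing an edge from $\mathcal T$ splits the labels into two *sides*.

**Lemma 7 (Regular samples).** *Almost every $D$ is regular. For regular $D$, the unique optimal assignment $\pi_j$ leaving a copy of $j$ free sends each inner point to its best label and each edge point to its endpoint farther from $j$. Moreover, $\ell_j(D)+p_j$ does not depend on $j$.*

Now take the plain values $\langle y,u_j\rangle$. Let $\mathcal C$ be the set of prices at which every label is the only best label of some $y$. For $p\in\mathcal C$, let $V_j(p)$ be the closed set on which $j$ is a best label. The graph $\Gamma(p)$ joins $a$ and $b$ when some $y$ has exactly these two best labels. Such points $y$ form the *facet* $ab$.

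**Lemma 8 (Cells off the line).** *The set $\mathcal C$ is an open convex cone, closed under coordinatewise maxima. For $p\in\mathcal C$, each $\partial V_j(p)$ is connected and is the union of the closures of its facets. The graph $\Gamma(p)$ is connected and has no cut vertex.*

Hence, for plain values, the prices of regular samples are exactly the elements of $\mathcal C$. Indeed, given $p\in\mathcal C$, we can place edge points along any spanning tree of $\Gamma(p)$ and inner points inside the cells. Conversely, perturbing an edge point makes either of its labels the only best one.

### 4.2 A Single Input

**Proposition 9 (Transport is forced).** *Assume (A1), (A2) and (A4). Almost every augmented sample whose inputs are all equal is ranked by the optimal assignment for the plain values.*

If the transform used a wrong price, we could copy one calibration point, delete another, and obtain a new sample with a wrong price. A weight on the tree decreases at every such step, so this cannot continue indefinitely.

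### 4.3 Changing the Input

From now on, $G$ satisfies the hypotheses of Theorem 5(a). We fix a full input $x_0$ and give it the plain values. A point with any other input is *exceptional*. We fix a candidate input $x$ and write $J_D(y)$ for the label that $G$ gives to $(x,y)$.

**Lemma 10 (Moving calibration points).** *Fix calibration inputs with values of the form (2). Suppose that a.e. sample $(D,(x_0,y))$ is ranked optimally.*

*(i) For a.e. $(D,y)$, the calibration ranks in $(D,(x,y))$ follow $\pi_{J_D(y)}$.*

*(ii) Let $D,D'$ be regular with the same pattern, and differ only by moving one point $(x_0,z)$ to $(x_0,z')$. If it is an inner point, then $J_D=J_{D'}$ a.e. If it carries the edge $ab$ and $\langle z'-z,u_a-u_b\rangle\ge0$, then a.e. candidate either keeps its label or moves from the side of $a$ to the side of $b$.*

*(iii) Let $D,D'$ be regular with the same price $p\in\mathcal C$. Suppose that their trees share a subtree $\mathcal T_0$, possibly a single label, whose edges are carried by the same points in both samples. If these points include all the exceptional ones, then $J_D=J_{D'}$ a.e.*

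Part (iii) lets us choose the tree. By making any given label a leaf, we can change its price alone. The candidate's response to these changes reveals its values.

**Proposition 11 (Recovering the cost).** *For every $x$, there are $\lambda_x>0$ and $\psi_x$ such that a.e. augmented sample with inputs $(x_0,\ldots,x_0,x)$ is ranked optimally for (2).*

The last step shows that the values found by comparison with $x_0$ also govern comparisons among the other inputs.

**Proposition 12 (Arbitrary inputs).** *With these values, a.e. augmented sample is ranked optimally.*

## 5 Consequences for Conformal Inference

### 5.1 Nonempty Cells

The Dempster–Hill completion spreads the mass of each label over its cell, so it needs nonempty cells at every input. Center-outward grids also have reference points inside their convex hull. These two features determine the method.

**Corollary 13 (Only location and scale).** *In Theorem 5(a), suppose that every input is full and that some $u_j$ lies in the relative interior of $\operatorname{conv}\{u_1,\ldots,u_K\}$. Then $G$ is, up to cell boundaries, candidate-augmented quadratic transport with a score*
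$$S_x(y)=\lambda_xy+b_x.$$
*In particular, the prediction regions at any two inputs differ by a translation and a dilation.*

Augmented transport with diffeomorphic scores $S_x$ always satisfies (A1), (A3) and (A4), and all its inputs are full. For such a reference, it is therefore monotone only when its ranks are those of a location–scale score. This applies to input-dependent whitening and to conditional normalizing flows.

### 5.2 Conformalizing a Vector Quantile Model

A conditional vector quantile model writes $Y=\nabla\psi_X(U)$, with each $\psi_x$ convex and $U$ drawn from a reference law. We can insert its potential in Definition 4 with $\lambda_x=1$. Ndiaye's $O(n^3)$ algorithm accepts any cost matrix, so it computes the resulting transform.

**Proposition 14 (Distance to the model).** *Suppose that each $\psi_x$ is $C^2$ on $\mathbb R^d$, with $0\prec c_-I\preceq\nabla^2\psi_x\preceq c_+I$. Let the pairs be exchangeable with an almost surely unique optimal assignment. Let $\widehat U_i=(\nabla\psi_{X_i})^{-1}(Y_i)$ be the model's ranks. Then*
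$$\mathbb E\bigl\|G_{1,\psi}(X_N,Y_N;D)-\widehat U_N\bigr\|^2\le\frac{c_+}{c_-}\,\mathbb E\,W_2^2\Bigl(\frac1N\sum_{i=1}^N\delta_{\widehat U_i},\ \nu\Bigr).$$

Some cells may now be empty, but a predictive law still exists. Let $\Phi$ be the potential of $G_{1,\psi}(x,\cdot\,;D)$, and place mass $\kappa_j/N$ on the nonempty set $\partial\Phi^*(u_j)$. This set is the closed cell of $j$ when that cell has positive measure, and a lower-dimensional face otherwise.

### 5.3 A Dichotomy

Let $d\ge2$. Let $X$ be uniform on $\{1,2\}$, let $U$ be independent and spherical-uniform on the unit ball, and put $Y=A_XU$. Here $A_1,A_2$ are symmetric positive definite and not proportional. The true conditional center-outward rank of $Y$ is $U$.

**Theorem 15 (The price of nonempty cells).** *For i.i.d. data from this model, there is $c=c(A_1,A_2)>0$ such that, for every $n$ and every transform as in Corollary 13,*
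$$\mathbb E\|G(X_N,Y_N;D)-U_N\|\ge c.$$
*For $G_{1,\psi}$ with $\psi_x(u)=\frac12\langle u,A_xu\rangle$, the same error tends to zero whenever the reference laws converge in $W_2$ to the law of $U$.*

The lower bound holds conditionally on any independent training sample. Even exact knowledge of the model does not remove it.

## Appendix A. Proofs

We use the following theorem of Saks and Yu (2005); see also Ashlagi et al. (2010).

> **(SY)** Let $\Omega\subseteq\mathbb R^m$ be convex, and let $F:\Omega\to\mathbb R^m$ be monotone with finite range. There are real numbers $q_w$ such that, for every $z\in\Omega$, $F(z)$ maximizes $\langle z,w\rangle-q_w$ over $w\in F(\Omega)$.

It also applies when $F$ is defined only on a dense subset of $\Omega$. At each remaining point, choose a value that $F$ takes along a sequence converging to it. This extension is monotone and has the same range.

### A.1 Proof of Lemma 2

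For a Borel set $E$, the function $h(B)=N^{-1}\sum_i1\{R_i(B)\in E\}-\nu(E)$ is bounded and symmetric. By (A1), $\int h\,dP^{\otimes N}=0$ for every law $P$ allowed there. Take $P$ proportional to $\sum_{i=1}^Na_iP_i$, where $P_i$ has input $x_i$ and an outcome uniform on a box. The coefficient of $a_1\cdots a_N$ gives
$$\int h\,d(P_1\otimes\cdots\otimes P_N)=0.$$
The boxes are arbitrary, so $h=0$ a.e. Letting $E$ range over a countable determining class gives $N^{-1}\sum_i\delta_{R_i(B)}=\nu$ a.e. This proves the first two claims.

By (A4), for every $D$, the map $G(x,\cdot\,;D)$ takes values in $\{u_j\}$ a.e. By (SY), it equals $\nabla\Phi$ a.e. for some $\Phi$ of the stated form. Taking directional derivatives of $\Phi$ gives
$$u\in\partial\Phi(y)\iff\langle G(x,y';D)-u,\,y'-y\rangle\ge0\ \text{ for a.e. }y'.\tag{3}$$
With (A2), this proves the last claim. By (A4), relation (3) is also closed in $(D,y,u)$. ∎

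### A.2 Proof of Lemma 7

Consider the fractional transport problem with supply $1$ at each calibration point and demand $\kappa_j-1/K$ at label $j$. Take an optimal flow and optimal dual prices $p$. The flow is carried by the bipartite graph joining each point to its best labels.

A cycle in this graph imposes one of finitely many nontrivial affine equations on the outcomes. So the graph is a forest for a.e. $D$. The total demand of a nonempty proper set of labels is not an integer, so the graph is connected.

Deleting a point of degree $r\ge2$ leaves components with label sets $L_1,\ldots,L_r$. The flow from this point into $L_s$ is congruent to $-|L_s|/K$ modulo one, hence is at least $1-|L_s|/K$. Summing gives $1\ge r-1$. Thus $r=2$ and both bounds are equalities. The points of degree two therefore form a spanning tree of $[K]$. Together they send $(K-1)/K$ to each label $j$, so exactly $\kappa_j-1$ points have $j$ as their only best label.

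Finally, an assignment leaving a copy of $j$ free has value at most
$$\sum_{i=1}^n\max_k\{v_k(t_i)-p_k\}+\sum_k\kappa_kp_k-p_j,$$
with equality exactly when it uses only best labels. For regular $D$, orienting the tree away from $j$ is the only way to achieve this. ∎

### A.3 Proof of Lemma 8

Call $y$ a *witness* for $j$ at $p$ if $j$ is its only best label. Witnesses survive small changes of $p$, and they add and scale with the prices. If $p_j\ge p'_j$, a witness for $j$ at $p$ remains one at $\max(p,p')$. This proves the first claim.

Let $p\in\mathcal C$. Three collinear labels cannot be best at the same point, since the middle one would then have no witness. Hence the points with three or more best labels lie in finitely many affine subspaces of codimension two. It follows that the closed facets cover $\partial V_j(p)$.

The normals $u_k-u_j$ are not all parallel, so the convex polyhedron $V_j(p)$ is not a slab. Its boundary is therefore connected. Its complement is a union of open half-spaces, and two of these meet whenever their normals are not parallel. The complement is thus connected, and it stays so after the subspaces of codimension two are removed. So $\Gamma(p)$ minus $j$ is connected. Since $j$ has a neighbor, $\Gamma(p)$ is connected too. ∎

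### A.4 Proof of Proposition 9

Fix a regular sample $y_1,\ldots,y_n$ with price $p$ and tree $\mathcal T$. Let $\beta(i)$ be the set of best labels of $y_i$ at $p$. For a nonnegative integer vector $M$ of sum $n$, let $\Phi_M$ be the potential of Lemma 2 for the sample with $M_i$ copies of $y_i$. Put
$$q_j(M)=\Phi_M^*(u_j),\qquad A(M)=\operatorname*{argmin}_j\{q_j(M)-p_j\}.$$
Then $j$ is best for $y$ at $q(M)$ exactly when $u_j\in\partial\Phi_M(y)$. By Lemma 7 and symmetry, it suffices to prove that $A(M^0)=[K]$ for $M^0=(1,\ldots,1)$. Writing $\mathbf 1_i$ for a unit vector, we use two facts.

**(F1)** If $\beta(i)$ meets $A(M)$, then the best labels of $y_i$ at $q(M)$ are $\beta(i)\cap A(M)$. Indeed, these labels maximize $\langle y_i,u_j\rangle-p_j$ and $p_j-q_j(M)$ simultaneously.

**(F2)** For each $M^+$ of sum $N$, there is a nonnegative integer matrix $f$ with row sums $M_i^+$ and column sums $\kappa_j$, such that $f_{ij}>0$ only if $j$ is best for $y_i$ at $q(M^+-\mathbf 1_i)$. To see this, approximate the augmented sample by samples with the counts of Lemma 2. Pass to a subsequence with constant labels and use the closedness of (3).

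For a side $L$, put $I_L=\{i:\beta(i)\subseteq L\}$. Write $M(I)=\sum_{i\in I}M_i$ and $\kappa(L)=\sum_{j\in L}\kappa_j$. Call $M$ *admissible* if $M(I_L)<\kappa(L)$ for every side $L$. The vector $M^0$ is admissible, since $|I_L|=\kappa(L)-1$.

**Exchange step.** *Let $M$ be admissible, and let the point $e$ carry an edge $bc$ with $b\in A(M)$ and $c\notin A(M)$. Let $L$ be the side of $b$. There is $k\in I_L$ such that $M'=M+\mathbf 1_e-\mathbf 1_k$ is admissible and $\beta(k)\cap A(M')=\emptyset$.*

Take $f$ from (F2) for $M^+=M+\mathbf 1_e$, and root $L$ at $b$. For $a\in L$, let $L_a$ consist of $a$ and its descendants. Let $e_a$ be the point carrying the edge above $a$, with $e_b=e$. Put
$$s_a=\kappa(L_a)-M^+(I_{L_a}).$$
Call $a$ *crowded* if $M^+_{e_a}>s_a$, and *overloaded* if $f_{e_a,a}>s_a$. Overloaded labels are crowded. The label $b$ is overloaded, because (F1) and admissibility give
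$$f_{e,b}=M_e^+=N-M(I_L)-M(I_{L^c})>s_b.$$
Descend from $b$ through overloaded labels to a label $a$ with no overloaded child.

Say that $i$ *strays* if $f_{ij}>0$ for some $j\notin\beta(i)$. Suppose that no inner point at $a$ strays, and that $e_{a'}$ does not stray for any crowded child $a'$ of $a$. Then every child $a'$ satisfies
$$f_{e_{a'},a}\ge M^+_{e_{a'}}-s_{a'}.$$
For a crowded child, this holds because it is not overloaded. For any other child, the right side is at most zero. Counting the copies sent to $a$ gives
$$\kappa_a\ge f_{e_a,a}+\sum_{\beta(i)=\{a\}}M_i^++\sum_{a'}\bigl(M^+_{e_{a'}}-s_{a'}\bigr)=f_{e_a,a}+\kappa_a-s_a>\kappa_a,$$
a contradiction. So one of these points, say $k$, strays. Then $M_k^+\ge1$, and (F1) gives $\beta(k)\cap A(M')=\emptyset$.

The count of a side $L'$ increases from $M$ to $M'$ only if $e\in I_{L'}$ and $k\notin I_{L'}$. Such a side is the complement of some $L_{a''}$, where $e_{a''}$ lies on the path from $e$ to $k$. By construction $a''$ is crowded, so
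$$M'(I_{L'})=N-M^+_{e_{a''}}-M^+(I_{L_{a''}})<\kappa(L').$$
This proves the exchange step.

**Termination.** Suppose that $A(M^0)\ne[K]$. Apply the step to any edge leaving $A(M^0)$, obtaining $M^1$ and $k_1$. Given $M^t$ and $k_t$, let $g_t$ be the point carrying the last edge of a shortest path from $\beta(k_t)$ to $A(M^t)$. Apply the step to $g_t$, obtaining
$$M^{t+1}=M^t+\mathbf 1_{g_t}-\mathbf 1_{k_{t+1}}.$$
The sets $\beta(k_t)$ and $\beta(k_{t+1})$ lie on opposite sides of $g_t$.

Root $\mathcal T$ at a fixed label. Put $w_i=3^{h(i)}$, where $h(i)$ is the smallest depth of a label in $\beta(i)$. One of $k_t,k_{t+1}$ lies below $g_t$, so $w_{k_t}+w_{k_{t+1}}\ge3w_{g_t}$. The nonnegative quantity $2\langle w,M^t\rangle+w_{k_t}$ therefore changes at every step by
$$2w_{g_t}-w_{k_t}-w_{k_{t+1}}\le-1.$$
This cannot continue indefinitely, so $A(M^0)=[K]$. ∎

### A.5 Proof of Lemma 10

Fullness, (A3) and Fubini's theorem give the following principle.

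> **(R)** In a.e. augmented sample, any given point can be replaced by $(x_0,z)$ without changing any rank, for a set of $z$ of positive measure. The new sample can be chosen outside any null set fixed in advance.

**(i)** Apply (R) to the candidate. The new sample is ranked optimally, so its calibration ranks follow $\pi_{J_D(y)}$.

**(ii)** First take $(D,z',y)$ outside a null set. If the moved point keeps its rank, then (A3), with that point as the test pair, shows that the candidate keeps its rank too. By (i), this always happens for an inner point.

An edge point $ab$ receives $b$ when the candidate is on the side of $a$, and receives $a$ otherwise. So the candidate can change its label only by changing sides. If it moves from the side of $b$ to that of $a$, the edge point moves from $u_a$ to $u_b$. When $\langle z'-z,u_a-u_b\rangle>0$, this contradicts (A2).

The conclusion states that certain sets $\{J_D=j\}\cap\{J_{D'}=k\}$ are null. By (A4), this property passes to limits. Since patterns are open, it holds for all the stated pairs.

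**(iii)** Add the edges of $\mathcal T_0$ to $\Gamma(p)$. The resulting graph still has no cut vertex. Keep the points on $\mathcal T_0$ fixed. Up to reordering, the samples with price $p$ and a given spanning tree containing $\mathcal T_0$ form a product of facets and open cells. Applying (ii) with both orders of $a$ and $b$, we see that $J_D$ is constant on this product. By (A4), it is constant on the closure.

We claim that, for every subtree $\mathcal T_1\supseteq\mathcal T_0$, all spanning trees containing $\mathcal T_1$ give the same $J_D$. We use induction on the number of labels outside $\mathcal T_1$. If there are none, there is nothing to prove.

If only $m$ is outside, its edge point may be placed anywhere on $\partial V_m(p)$. This set is connected and is covered by finitely many closed facets, on each of which $J_D$ is constant. The claim follows.

Suppose that at least two labels are outside. By induction, choosing one edge that leaves $\mathcal T_1$ determines $J_D$. Two such edges with different outer endpoints belong to a common spanning tree containing $\mathcal T_1$, so they give the same $J_D$. If two edges have the same outer endpoint $m$, compare both with an edge whose outer endpoint is not $m$. Such an edge exists because $m$ is not a cut vertex.

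Taking $\mathcal T_1=\mathcal T_0$ proves (iii). ∎

### A.6 Proof of Proposition 11

Let all calibration inputs be $x_0$. Proposition 9 supplies the hypothesis of Lemma 10. By part (iii), $J_D=J_p$ depends only on the price $p\in\mathcal C$. It is continuous in $p$, since nearby prices are obtained by small moves of the edge points. Put $W_j(p)=\{y:J_p(y)=j\}$. Inclusions below are up to null sets.

**Step 1: Monotonicity in the price.** By Lemma 8, $\Gamma(p)$ has a spanning tree in which any given label $m$ is a leaf. Moving the edge point of that leaf changes $p_m$ alone. By Lemma 10(ii), raising $p_m$ can only enlarge $W_j(p)$ for $j\ne m$. This holds locally, hence along every coordinate segment in $\mathcal C$. Since $\mathcal C$ is open and convex, we can follow any segment in it by a staircase path. Therefore
$$p\le p'',\quad p_j=p''_j\quad\Longrightarrow\quad W_j(p)\subseteq W_j(p'').$$

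Suppose that $j\ne k$ and $p'_k-p'_j\ge p_k-p_j$. Add a constant to $p'$ so that $p'_j=p_j$, and put $p''=\max(p,p')\in\mathcal C$. Then $W_j(p)\subseteq W_j(p'')$ and $W_k(p')\subseteq W_k(p'')$, so $W_j(p)\cap W_k(p')$ is null. Consequently, for a.e. $y$, the map $p\mapsto-\mathbf 1_{J_p(y)}$ is monotone on the rational points of $\mathcal C$.

**Step 2: Every label occurs.** Fix $j$, and first give all calibration points the input $x$. By Proposition 9, a.e. $y$ receives label $j$ for a set of samples of positive measure. Replace the calibration points one at a time using (R). By Fubini's theorem, the same is then true when all calibration inputs are $x_0$.

Let $E$ be the set of $y$ with $J_p(y)\ne j$ for every rational $p$. By continuity, $E\cap W_j(p)$ is null for every $p\in\mathcal C$. Fubini's theorem and the previous paragraph force $E$ to be null.

We can now apply (SY) in the price variable. For every $y$ in a set $\mathcal Y_0$ of full measure, there is $w(y)\in\mathbb R^K$ with
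$$J_p(y)\in\operatorname*{argmax}_j\{w_j(y)-p_j\}\quad\text{for all rational }p\in\mathcal C.\tag{4}$$
By (A2), we may also assume that $y\mapsto u_{J_p(y)}$ is monotone on $\mathcal Y_0$ for all these $p$.

**Step 3: The values are affine.** Triangulate $\operatorname{conv}\{u_j\}$ using all the $u_j$ as vertices. If $ab$ is an edge, the segment $[u_a,u_b]$ contains no other reference point. The prices
$$p_m=\|u_m\|^2+\langle\theta,u_m\rangle+t\operatorname{dist}(u_m,[u_a,u_b]),\qquad t\ge0,$$
come from a strictly convex function, so they lie in $\mathcal C$. They let us prescribe $p_a-p_b$ while making all other prices as large as we wish.

Put $\Delta=w_a-w_b$. If $\Delta(y)>\Delta(y')$, then by (4) some rational price gives label $a$ to $y$ and label $b$ to $y'$. Hence $\langle y-y',u_a-u_b\rangle\ge0$. It follows that, outside countably many hyperplanes,
$$w_a(y)-w_b(y)=f_{ab}(\langle y,u_a-u_b\rangle)$$
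for a finite nondecreasing function $f_{ab}$.

For a triangle $abc$, the vectors $u_a-u_b$ and $u_b-u_c$ are linearly independent. Thus
$$f_{ab}(s)+f_{bc}(t)=f_{ac}(s+t)\quad\text{for a.e. }(s,t).$$
Differentiating in the sense of distributions shows that the three functions are affine with a common slope. The triangulation has dimension at least two, so any two edges are linked by a chain of triangles sharing edges. There is therefore a single slope $\lambda_x\ge0$. Up to a term independent of $j$,
$$w_j(y)=\lambda_x\langle y,u_j\rangle-\psi_x(u_j)\quad\text{a.e.}$$

If $\lambda_x=0$, then $J_p$ is a constant function of $y$ for a dense set of prices. Continuity and connectedness of $\mathcal C$ make it the same constant for all $p$, contradicting Step 2. So $\lambda_x>0$. By continuity, $J_p(y)$ maximizes $v_j(x,y)-p_j$ for every $p\in\mathcal C$ and a.e. $y$. Lemmas 7 and 10(i) complete the proof. ∎

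### A.7 Proof of Proposition 12

We use induction on the number of exceptional points in the augmented sample. Propositions 9 and 11 cover zero and one. Suppose that the claim holds for some $h\ge1$. Let $D$ have $h$ exceptional points, and let $x\ne x_0$.

The induction hypothesis allows us to apply Lemma 10. Together with the fullness of $x_0$, it also shows that a.e. $D$ has its price $p$ in $\mathcal C$. Let $J^\circ(y)$ be the best label of $(x,y)$ at $p$. By Lemma 10(i), it suffices to show that $J_D=J^\circ$ a.e. Call $(j,k)$ an *error* if $j\ne k$ and $\{J_D=j,\ J^\circ=k\}$ has positive measure.

**Step 1: The tree path of an error contains every exceptional point of $D$.** Suppose that the candidate receives $j$ while $k$ is its only best label. Move it to $k$ and replace $\pi_j$ by $\pi_k$. This strictly increases the total value, and it affects only the candidate and the points on the path from $j$ to $k$.

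If an exceptional point lay off this path, we could replace it using (R). The same improvement would be available in the new sample, contrary to the induction hypothesis. This proves the assertion for a.e. $D$. By (A4), it holds for every regular $D$ with these inputs.

Now fix a regular $D$ with $p\in\mathcal C$, and suppose that it has an error. Let $\mathcal T_0$ be the shortest path in its tree containing all exceptional points. Let $a\ne b$ be its ends.

**Step 2: Every error is between $a$ and $b$.** Otherwise, after exchanging names if necessary, the path of some error visits $j,a,b,k$ in this order, with $j\ne a$. Let $P$ be its portion from $a$ to $k$. Since $a$ is not a cut vertex of $\Gamma(p)$, some path $Q$ in that graph joins $j$ to $P$ while avoiding $a$. Stop $Q$ at its first vertex on $P$.

Extend $P\cup Q$ to a spanning tree using edges of $\Gamma(p)$. Realize this tree by a regular sample $D'$ with price $p$, keeping the points on $\mathcal T_0$. By Lemma 10(iii), $D'$ has the same errors as $D$. But its path from $j$ to $k$ avoids $a$, and so misses the exceptional edge at $a$. This contradicts Step 1.

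**Step 3: Two labels cannot account for all errors.** Let $\Phi$ and $\Phi^\circ$ be polyhedral potentials with gradients $u_{J_D}$ and $u_{J^\circ}$. By Step 2, $\nabla(\Phi-\Phi^\circ)$ is a.e. parallel to $u_a-u_b$. So $\Phi-\Phi^\circ$ is a piecewise affine function of $\langle y,u_a-u_b\rangle$. Since there is an error, its gradient is nonzero on an open slab. On this slab, $J^\circ\in\{a,b\}$ a.e.

Choose $u_c$ off the line through $u_a$ and $u_b$. Let $\theta$ be the component of $u_c-u_a$ orthogonal to that line. Translation along $\theta$ preserves the slab, and far enough in this direction label $c$ beats both $a$ and $b$. This contradiction completes the induction. ∎

### A.8 Proof of Theorem 5

**(a)** Proposition 12 gives the identity for a.e. $D$. Both sides are continuous in the outcomes of $D$, so it holds for every $D$.

**(b)** The transform $G_{\lambda,\psi}(x,\cdot\,;D)$ is a subgradient selection of
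$$y\mapsto\max_j\Bigl\{\langle y,u_j\rangle+\frac{\ell_j(D)-\psi_x(u_j)}{\lambda_x}\Bigr\},$$
so it is cyclically monotone. The $\ell_j$ are continuous, which gives (A4). The values of two distinct assignments differ by a nonconstant affine function of the outcomes. Hence the optimum is a.e. unique, and the $N$ ranks are its targets. Exchangeability gives (A1), and Lemma 7 gives (A3).

Suppose that every $\psi_{x_0}-\psi_x$ is convex, and let $D$ be regular with price $p$. Each label $j$ belongs to an edge carried by some $(x_i,y_i)$. Perturbing $\lambda_{x_i}y_i$ gives a witness for $j$ at the price $p+\psi_{x_i}$. Adding a subgradient of $\psi_{x_0}-\psi_{x_i}$ at $u_j$ gives a witness at $p+\psi_{x_0}$. Thus $x_0$ is full.

Conversely, let $x_0$ be full and take all calibration inputs equal to $x$. Then $p+\psi_x$ ranges over $\mathcal C$, while $p+\psi_{x_0}\in\mathcal C$ for a dense set of these prices. Letting $p+\psi_x\to0$ gives $\psi_{x_0}-\psi_x\in\overline{\mathcal C}$. Every element of $\overline{\mathcal C}$ satisfies Jensen's inequalities on the reference points, so it extends to a polyhedral convex function. ∎

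### A.9 Proof of Corollary 13

Fix $x_0$ and put $h=\psi_x-\psi_{x_0}$. By Theorem 5(b), both $h$ and $-h$ are convex. So there are affine functions $h_-\le h\le h_+$ that agree at the relatively interior point $u_j$. Their difference is nonnegative on the convex hull and vanishes at $u_j$, so it vanishes on the hull. Hence $h(u)=c_x-\langle b_x,u\rangle$ and
$$v_k(x,y)=\langle\lambda_xy+b_x,u_k\rangle-\psi_{x_0}(u_k)-c_x.$$
Terms depending only on the label or only on the observation do not affect the optimal assignment. It therefore minimizes the total squared distance from the scores $\lambda_xy+b_x$ to their targets. ∎

### A.10 Proof of Proposition 14

Up to a term independent of $u$, the cost of sending the $i$th pair to $u$ is
$$\psi_{X_i}(u)-\psi_{X_i}(\widehat U_i)-\langle\nabla\psi_{X_i}(\widehat U_i),u-\widehat U_i\rangle.$$
This lies between $\frac{c_-}2\|u-\widehat U_i\|^2$ and $\frac{c_+}2\|u-\widehat U_i\|^2$. Comparing the optimal assignment with one that attains the Wasserstein distance gives
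$$\frac{c_-}N\sum_{i=1}^N\|R_i-\widehat U_i\|^2\le c_+W_2^2\Bigl(\frac1N\sum_{i=1}^N\delta_{\widehat U_i},\nu\Bigr).$$
Take expectations and use exchangeability. ∎

### A.11 Proof of Theorem 15

Condition on $D$. By Corollary 13, $G(x,y;D)=T(\lambda_xy+b_x)$ a.e. for a monotone map $T$. Let $U,U'$ be independent spherical-uniform vectors. Put $g=G(1,A_1U;D)$, $g'=G(2,A_2U';D)$ and
$$Z=\lambda_1A_1U-\lambda_2A_2U'+b,\qquad b=b_1-b_2.$$
Monotonicity gives $\langle g-g',Z\rangle\ge0$. Writing $a_-=\max(-a,0)$, we obtain
$$\mathbb E\|g-U\|+\mathbb E\|g'-U'\|\ge\mathbb E\,\frac{\langle U-U',Z\rangle_-}{\|Z\|}=:H(\lambda_1,\lambda_2,b).$$

The function $H$ is invariant under positive scaling. Restrict it to the compact set where $\lambda_1,\lambda_2\ge0$ and $\lambda_1^2+\lambda_2^2+\|b\|^2=1$. There $Z\ne0$ almost surely, so $H$ is continuous by dominated convergence. If $H$ vanished somewhere, then
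$$\langle u-u',\lambda_1A_1u-\lambda_2A_2u'+b\rangle\ge0$$
for all $u,u'$ in the open unit ball. Letting $u'\to u$ from every direction gives $\lambda_1A_1=\lambda_2A_2$ and $b=0$, which is impossible. The lower bound follows with $c=\frac12\min H>0$.

For the stated potentials, $\widehat U_i=U_i$. The empirical law of these bounded i.i.d. vectors converges to the law of $U$ in expected squared $W_2$ distance. Proposition 14 and the triangle inequality give the second claim. ∎
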